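# The phase diagram of the dilute Potts model on random surfaces for 0 < Q ≤ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously the phase diagram of the dilute Potts model on trivalent planar maps, for every real $0<Q\le4$. Two phases are separated by a critical line and a first order line, which meet at a unique tricritical point. The critical line and the tricritical point are given in closed form. We find the singularities of the two disk amplitudes on the whole continuum limit surface, and that of the string susceptibility up to constant factors. We also show that the boundary transition of the fixed-spin disk reaches the tricritical point only when $Q<2$.

## 1. Introduction

Potts spins with vacancies are coupled to two-dimensional gravity by the matrix integral

$$Z_Q=\int dA\;e^{N\,{\rm tr}[-\frac\gamma2A^2+\frac\alpha3A^3]}\Big(\int dB\;e^{N\,{\rm tr}[-\frac\gamma2B^2+\frac\beta3B^3+AB]}\Big)^Q .$$

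The undiluted case $\alpha=0$ is due to Kazakov [2]. Daul [3] predicted the critical and tricritical exponents from an assumed form of the singularities, and suggested the term $A^3$ as a way to reach tricriticality; see also [4]. The cases $Q=1,2$ are matrix chains [5,6]. Zinn-Justin [1] solved the model for $Q=1,2,3,4$ by a saddle point method, with an Ansatz for the analytic structure. He located the four tricritical points and described the phase diagram schematically.

The rigorous results of [7,8] concern the undiluted model. Borot, Bouttier and Guitter [9] treat related two-coloured loop models, and note that it is unclear how to fit the present model into their framework. For the rigid $O(n)$ model, Budd and Chen [10] showed that the analytic solution really is the sum over maps. We need such a statement here, and prove it by a different method. We know of no earlier proof of the dilute phase diagram for general $Q$, nor of a formula for its tricritical point.

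We define the model by its planar graphs. Put $t=\beta^2$ and $\eta=\alpha/\beta$. For a word $w$ in $A,B$, let $\langle w\rangle$ be the sum over planar maps with edges of type $A$ or $B$, whose root vertex reads $w$. The other vertices are $AAA$ (weight $\eta$), $BBB$ (weight 1) and junctions $AB$ (weight 1). An edge weighs $1/\gamma$ and a face weighs $t$. Each connected cluster of $B$-edges not touching the root weighs $Q$. Thus $\langle1\rangle=t$, and

$$W(a)=\Big\langle\frac1{a-A}\Big\rangle,\qquad W_B(b)=\Big\langle\frac1{b-B}\Big\rangle$$

are the resolvents of [1], up to a rescaling.

The parameters range over $\Omega=\{\eta\ge0,\ \gamma>\sqrt Q\}$. Let $t_c(\eta,\gamma)$ be the radius of convergence of $\langle A\rangle$ in $t$. Its graph is the continuum limit surface. We measure the string susceptibility by $\chi=\partial_t\langle A\rangle$. Finally, set

$$Q=4\cos^2\pi\theta\quad(0\le\theta<\tfrac12),\qquad p=2\theta,\qquad\kappa=\frac{2\sin\pi p}p,\qquad\xi_T=\frac{2+p}{2(1-p)} .$$

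Quotients by $p$ are taken as limits when $Q=4$. The sign $\asymp$ means that the ratio stays between two positive constants.

**Theorem.** *Let $0<Q\le4$. Then $\Omega$ is the disjoint union of two connected, relatively open sets* Dis, Ord *and their common boundary. This boundary is a simple curve. It consists of a closed arc* CT, *followed by an open arc* TP *which leaves every compact subset of $\Omega$.*

*(i) The arc* CT *is parametrized by $\xi\in[0,\xi_T]$, from* C *to* T. *Put*

$$j=\frac{6\kappa\xi}{4-p^2},\qquad d=\frac{(1-p^2)(5+4\xi)}{15},$$

*and let $y$ be the largest real root of*

$$j(y^2-d)^2+\kappa(1-\xi)(y^2-d)-Qy=\tfrac14\kappa p^2(2+\xi).\tag{1.1}$$

*Then*

$$\gamma^2=2y\big[\kappa(1-\xi)+2j(y^2-d)\big],\quad\eta=j\Big(\frac{2y}\gamma\Big)^3,\quad t_c=\frac{Q(4-p^2)(1+\xi)}{12\kappa}\Big(\frac\gamma{2y}\Big)^3.\tag{1.2}$$

*On the axis $\eta=0$, the points $\gamma<\gamma_C$ lie in* Dis *and the points $\gamma>\gamma_C$ in* Ord.

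*(ii) The function $t_c$ is real analytic on* Dis *and on* Ord. *At each point of* TP *its gradient has different limits from the two sides.*

*(iii) The singularities are given by the following table. An entry $f(x)$ for a resolvent means that, at $t=t_c$ and at distance $x\downarrow0$ to the right of its largest real singularity, it equals a polynomial plus $(c+o(1))f(x)$ with $c\neq0$. In the last column $\tau=t_c-t\downarrow0$ at fixed $\eta,\gamma$.*

| | $W$ | $W_B$ | $\chi(t_c)-\chi(t)\asymp$ |
|---|---|---|---|
| Dis | $x^{3/2}$ | $x^{3/2}$, $x^{2/3}$ or $x^{1/2}$ | $\tau^{1/2}$ |
| Ord | $x^{1/2}$ | $x^{3/2}$ | $\tau^{1/2}$ |
| TP | $x^{3/2}$ | $x^{3/2}$ | $\tau^{1/2}$ |
| CT∖T, $Q<4$ | $x^{1-\theta}$ | $x^{1/(1-\theta)}$ | $\tau^{\theta/(1-\theta)}$ |
| T, $Q<4$ | $x^{1+\theta}$ | $x^{1+\theta}$ | $\tau^{\theta}$ |
| CT∖T, $Q=4$ | $x\log^2x$ | $x/\log^2x$ | $1/\log(1/\tau)$ |
| T, $Q=4$ | $x\log x$ | $x/\log x$ | $1/\log(1/\tau)$ |

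*(iv) For $Q\le2$, the points of* Dis *where $W_B$ has exponent $2/3$ form a simple arc. It ends at* T *if $Q<2$, and at the interior point $\xi=1$ of* CT *if $Q=2$. For $Q>2$, the exponent of $W_B$ is $1/2$ at all points of* Dis *close enough to* CT, *and is $3/2$ for $\eta=0$ and $\gamma$ close to $\sqrt Q$.*

Along the critical line, (1.2) gives the simple relation $\alpha\beta=Q\xi(1+\xi)/2$. At T, for $Q=1,2,3,4$, we find

$$\alpha\beta=10,\ \tfrac{35}4,\ \tfrac{231}{32},\ 4,\qquad\gamma\approx6.2915,\ 6.2347,\ 6.0972,\ 5.4602,$$

in agreement with [1]. Part (iv) shows, however, that the boundary line drawn in [1] for $Q=1$ does not carry over unchanged to $Q\ge2$.

Section 2 reduces the model to linear integral equations with positive kernels. Section 3 finds their limits when the two cuts collide. Section 4 shows that all these solutions are sums over maps, and treats separated cuts. Sections 5 and 6 treat colliding cuts, for $Q<4$ and $Q=4$. Section 7 assembles the phase diagram.

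## 2. The two-cut problem

### Elementary bounds

Erase the junctions. A map with $n$ faces and root degree $m\geq 1$ then has $2n-2-m$ trivalent vertices and fewer than $3n$ edges. The number of such maps is at most exponential in $n$. The chains of junctions on an edge sum to a geometric series of ratio $Q/\gamma^2$. So each edge carries one of finitely many positive continuous functions of $\gamma$.

It follows that $\langle w\rangle\le({\rm const}\sqrt t)^{|w|+2}$ for small $t$. It also follows that $t_c$ is continuous for $\eta>0$, because a small change of $(\eta,\gamma)$ changes the coefficient of $t^n$ by a factor between $(1+\epsilon)^{-n}$ and $(1+\epsilon)^n$.

A root of degree $m$ can be replaced by a fixed binary tree of $B$-vertices attached to a new root $A$, with junctions where needed. This is injective and preserves the faces. Hence, coefficientwise in $t$,

$$\langle A^m\rangle,\ \langle B^m\rangle\le{\rm const}^m\,\langle A\rangle\qquad(m\ge1).\tag{2.1}$$

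### Small $t$

Put $W_1=\langle B(a-A)^{-1}\rangle$, $S=\langle(a-A)^{-1}(b-B)^{-1}\rangle$ and $X(b)=\gamma b-b^2-W_B(b)$. Removing an $A$-edge or a $B$-edge at the root gives the loop equations, valid for any real $Q$:

$$W^2=(\gamma a-\eta a^2)W-QW_1+\text{polynomial},$$
$$(X(b)-a)(1-S)=\gamma b-b^2-a-(\gamma-b)W+W_1 .$$

Fix a small $\epsilon$, and then take $t$ small. For $|a|<2\epsilon$ there is a holomorphic $G(a)$, close to $\sqrt{\gamma^2/4-a}$, such that

$$X\big(\gamma/2+G(a)\big)=a .\tag{2.2}$$

This is the functional inversion of [1,3]. Let $F(a)=\gamma a-\eta a^2-Q\gamma/2$. Substituting $b=\gamma/2+G$ for $\epsilon<|a|<2\epsilon$, we get

$$(2G-W)^2=\gamma^2-4a+W^2-2\gamma W+4W_1,\tag{2.3}$$
$$W^2-(F+QG)W+QG^2=\text{polynomial}.\tag{2.4}$$

The right side of (2.3) is $\gamma^2-4a+O(t/a)$ on $|a|>\epsilon$. It has a single zero $a_3$ there, which is real.

By (2.4), $(F+QG-2W)^2$ is holomorphic on $|a|<2\epsilon$. As $t\to0$ it tends to the square of $F+Q\sqrt{\gamma^2/4-a}$, a function vanishing at $0$ with slope $\gamma-Q/\gamma>0$. So it has exactly two zeros $a_1,a_2$, which tend to $0$. Taking square roots gives

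$$\begin{aligned}Y&:=F+QG-2W=M(a)\sqrt{(a-a_1)(a-a_2)},\\ D&:=2G-W=2N(a)\sqrt{a_3-a},\end{aligned}\tag{2.5}$$

with $M$ positive near $0$ and $N$ close to 1 on $|a|>\epsilon$. The coefficient of $1/a$ in the first line gives $16t=(a_2-a_1)^2(\gamma-Q/\gamma+o(1))$. Hence $a_1,a_2$ are real and distinct.

### General solutions

We now let the endpoints $a_1<a_2<a_3$ be arbitrary, and put

$$I=[a_1,a_2],\quad J=[a_3,\infty),\quad\delta=a_3-a_2,\quad k^2=1-k'^2=\frac{a_2-a_1}{a_3-a_1}.$$

A *solution* is a pair $(W,G)$, real on $(-\infty,a_1)$, which satisfies (2.5) for some real polynomial $F=-\eta a^2+\cdots$ of degree at most 2. We require $W,N$ to be holomorphic off $I$, infinity included, with $W(\infty)=0$. We require $G,M$ to be holomorphic off $J$. The six *data* of a solution are the coefficients of $F$ and the numbers $t,n,n'$ defined by

$$W=t/a+\cdots,\qquad D=2n\sqrt{-a}+n'/\sqrt{-a}+\cdots .$$

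We have just shown that for small $t$ the model gives a solution with

$$F=\gamma a-\eta a^2-Q\gamma/2,\qquad n=1,\qquad n'=\gamma^2/4 .\tag{2.6}$$

Data of this shape, with $\gamma>\sqrt Q$, are said to be in *normal form*.

The jumps of $W$ and $G$ define measures

$$d\mu=\frac{M(a)}{2\pi}\sqrt{(a-a_1)(a_2-a)}\,da\ \text{ on }I,\qquad d\nu=\frac{N(s)}\pi\sqrt{s-a_3}\,ds\ \text{ on }J .$$

Put $c_1=M(a_1)$, $c_2=M(a_2)$, $c_3=N(a_3)$. Write $M=c_2+(a_2-a)M_1$ and $N=c_3+(a-a_3)N_1$. Cauchy's formula gives

$$\begin{aligned}M_1(a)&=\eta+Q\int\frac{d\nu(s)}{(s-a)(s-a_2)^{3/2}(s-a_1)^{1/2}},\\ N_1(s)&=\frac12\int\frac{d\mu(a)}{(s-a)(a_3-a)^{3/2}} .\end{aligned}\tag{2.7}$$

Conversely, given (2.7), set $W=\int d\mu(s)/(a-s)$ and $G=W/2+N\sqrt{a_3-a}$. Then $G$ has no jump on $I$. The function $F$ defined by (2.5) has no jump at all, so it is a polynomial $-\eta a^2+\cdots$.

We regard (2.7) as a linear system for $(M_1,N_1)\in L^2(I)\times L^2(J)$, with sources $\eta,c_2,c_3$. Its two kernels are positive, and are bounded by

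$$\frac{Q}{\pi\sqrt{a_3-a_1}}\,\frac1{s-a}\qquad\text{and}\qquad\frac{\sqrt{a_2-a_1}}{4\pi}\,\frac1{s-a}.$$

By Hilbert's inequality the kernel $1/(s-a)$ has norm at most $\pi$. The composed operator therefore has norm at most $Qk/4<1$. Hence **for given endpoints there is exactly one solution for each real triple $(\eta,c_2,c_3)$**. It is linear in this triple. It is analytic in the endpoints, as one sees by mapping $I,J$ affinely onto fixed intervals.

Call a solution *positive* if $\eta,c_2,c_3$ are nonnegative and not all zero. Call it *regular* if moreover $c_2,c_3>0$. The small $t$ solution is regular. For a positive solution the Neumann series shows that $\mu,\nu$ are positive measures, that $M_1>0$ on $(-\infty,a_2]$, and that $c_1,n>0$.

### Normalization

Two solutions are *equivalent* if they differ by an increasing affine change of $a$ and a common positive factor in $W,G,F$. Take a positive solution with $n=1$, and write $z=\sqrt{a_3-a}$, $z_s=\sqrt{a_3-s}$. The second equation (2.7) becomes the known solution of the external field problem [11]:

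$$G=\mathcal G(z):=z+\frac12\int\frac{d\mu(s)}{z_s(z+z_s)},\qquad c_3=1-\frac12\int\frac{d\mu}{z_s^3},\qquad n'=a_3+\int\frac{d\mu}{z_s}.\tag{2.8}$$

Since $c_3\ge0$, the Cauchy–Schwarz inequality gives, for $z\ge0$,

$$n'-a-G^2=\int\frac{d\mu}{z+z_s}-\frac14\Big(\int\frac{d\mu}{z_s(z+z_s)}\Big)^2\ge0 .$$

The concave function $h(a)=F(a)+Q\sqrt{n'-a}$ therefore satisfies

$$h(a_2)\ge2W(a_2)\ge2t/(a_2-a_1).\tag{2.9}$$

As $a\to-\infty$ we have $h-Y\to0$ and $M\ge c_1$, so $h\to-\infty$. Thus there is a unique $a_0$ with $h(a_0)=0<h'(a_0)$.

Let $y=\sqrt{n'-a_0}$ and $\ell^2=F'(a_0)/2y$. Use $\ell^2(a-a_0)$ as the new variable and multiply $W,G,F$ by $\ell$. This gives the unique equivalent solution in normal form, with

$$\gamma=2y\ell,\qquad\eta_{\rm new}=\eta/\ell^3,\qquad t_{\rm new}=\ell^3t .\tag{2.10}$$

The inequality $\gamma^2>Q$ is just $h'(a_0)>0$. This normalization depends analytically on the data.

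### Uniformization

As for the $O(n)$ model [9,12], set $a=a_1+(a_2-a_1)\,{\rm sn}^2u$, with modulus $k$ and quarter periods $K,K'$. The strip $0<{\rm Im}\,u<K'$, modulo $2K$, is mapped onto the complement of the cuts. By (2.5),

$$\begin{aligned}Y(-u)&=-Y(u),&D(-u)&=D(u)-Y(u),\\ D(2iK'-u)&=-D(u),&Y(2iK'-u)&=Y(u)-QD(u).\end{aligned}\tag{2.11}$$

Thus $Y$ is meromorphic in the whole plane, and

$$Y(u+2iK')+Y(u-2iK')=(Q-2)Y(u)=2\cos(\pi p)\,Y(u).\tag{2.12}$$

## 3. Collision of the cuts

In this section we choose the representative with $a_1=-1$, $a_3=0$, $n=1$. Consider a sequence of positive solutions with $k\to1$.

### Compactness

By (2.8),

$$\int|a|^{-3/2}d\mu\le2,\qquad|G-z|\le1 .\tag{3.1}$$

The function $M_1$ increases on $I$, so $M\ge c_1/2$ on the left half of $I$. As $t\le2$, the constant $c_1$ is bounded. Hence so are $c_2$, $\eta$ and $M_1(a_1)$, and by (2.7) $M$ is locally bounded off $J$.

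Along a subsequence, $\mu$ converges weakly and $W,G,M,N,F$ converge locally uniformly in their domains. The limit satisfies (2.5) with $a_2=a_3=0$, and (3.1). Its mass $t$ is positive, since otherwise we would have $F+Q\sqrt{-a}=0$.

Relation (2.4) holds for every solution, because its left side has no jumps. It passes to the limit, and shows that $W$, like $G$, is bounded near $0$.

### The possible limits

Now $z=1/\cosh u$ and $K'=\pi/2$. Write $Y=2\pi i\rho(u)$, so that $\rho=d\mu/da$ for $u>0$. The function $\rho$ is odd, solves (2.12), and is bounded at the ends of every horizontal strip. Its poles lie in $i\pi/2+i\pi\mathbb Z$. Its polar part at $i\pi/2$ is a combination of those of $z,z^2,z^4$.

The three functions

$$\rho_0=\frac{\sinh(1-p)u}{\cosh u},\qquad\rho_C=\frac{\sinh pu}{p\cosh^2u},\qquad\rho_T=\frac{\sinh(1-p)u}{\cosh^3u}+\frac{\sinh pu}{p\cosh^4u}$$

have the same properties. Indeed $\rho_0$ has a simple pole. For the other two, put $u=i(\pi/2-\varphi)$, so that $z=1/\sin\varphi$, and expand:

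$$\begin{aligned}2i\sqrt Q\,\rho_C&=Q\Big[z+\frac{1-p^2}{6z}\Big]-\kappa\Big[z^2-\frac{p^2}2\Big]+O(z^{-2}),\\ 2i\sqrt Q\,(\rho_T+p\rho_C)&=Q\Big[\frac{2+p^2}3z+\frac{(1-p^2)(6+p^2)}{30z}\Big]\\&\quad-\kappa\Big[z^4+\frac{p^2}2z^2-\frac{p^2(4+p^2)}8\Big]+O(z^{-2}).\end{aligned}\tag{3.2}$$

Subtract from $\rho$ the combination of these functions with the same polar part. By oddness and (2.12) the remainder is entire. It is bounded in horizontal strips, and its distributional Fourier transform is annihilated by $\cosh\pi\omega-\cos\pi p$. So the remainder is a polynomial. Being bounded and odd, it vanishes.

Near $a=0$ the function $\rho_0\asymp|a|^\theta$ dominates the other two, and it is excluded by (3.1). The condition $n=1$ says that the coefficient of $z$ in $Y$ is $Q$. This leaves

$$\rho=\frac{\sqrt Q}\pi\Big[\Big(1-\frac\xi{\xi_T}\Big)\rho_C+\frac{6\xi}{4-p^2}\,\rho_T\Big],\qquad\xi\in\mathbb R.\tag{3.3}$$

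Comparing (3.2) with $Y=F+Qz+Qn'/2z+O(z^{-2})$, and integrating (3.3), we obtain

$$F=-ja^2+\kappa(1-\xi)a+\tfrac14\kappa p^2(2+\xi),\qquad n'=d,\qquad t=\frac{Q(4-p^2)(1+\xi)}{12\kappa}.\tag{3.4}$$

For the last formula we used

$$\int\rho_C\,da=\frac{\pi\sqrt Q\,(4-p^2)}{12\kappa},\qquad\int(\rho_T+p\rho_C)\,da=\frac{8+p^2}6\int\rho_C\,da .$$

Now $\eta\ge0$ forces $\xi\ge0$. Since $\rho_C$ dominates $\rho_T$ near $a=0$, positivity of $\mu$ forces $\xi\le\xi_T$. Inequality (2.9) persists in the limit, and $h(-\infty)=-\infty$ by (3.4). So the normal forms converge too. Applying (2.10) to (3.4) gives exactly (1.1) and (1.2).

### Every $\xi\in[0,\xi_T]$ occurs

Solutions with $\eta=0$ can only tend to $\xi=0$. We claim that solutions with $c_2=c_3=0$ tend to $\xi=\xi_T$.

Take (3.3) at $\xi_T$, and define $QD(u)=Y(u)-Y(i\pi-u)$. Then (2.11) holds, and $D$ has a simple pole at $i\pi/2$ by (3.2). The functions $M,N$ defined from $Y,D$ have the usual jumps and are $O(|a|^{1/2})$ at $0$. Cauchy's formula shows that they solve (2.7) with $a_2=a_3=0$, $c_2=c_3=0$ and $\eta=j$. Here $M_1>0$ on $I$, and hence $N_1>0$ on $J$.

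Both kernels in (2.7) increase as $a_2\uparrow0$. So for $k<1$ and $c_2=c_3=0$, the Neumann series is dominated by $\eta/j$ times this solution. Any limiting density is thus $O(\rho_T)$, which proves the claim.

Now take a fixed convex combination of a solution with $c_2=c_3=0$ and one with $\eta=c_2=0$, with the same $k$. As (3.3) is affine in $\xi$, we reach every $\xi\in[0,\xi_T]$. We call these limits *colliding solutions*. Each is a limit of solutions with $c_2=0<c_3$. In the same way, each is a limit of solutions with $c_3=0<c_2$.

## 4. The continuum limit surface

### Variation of a solution

Differentiate a solution along a direction in the space of $(a_1,a_2,a_3,\eta,c_2,c_3)$. The result satisfies (2.5), with $M,N$ replaced by functions $\tilde M,\tilde N$. Here $\tilde M$ may have simple poles at $a_1,a_2$, and $\tilde N$ at $a_3$. Call any such pair a *hard-edge solution*, and let $-e_i/2$ be its residue at $a_i$. For a derivative,

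$$e_i=c_i\,\dot a_i .\tag{4.1}$$

Consider a hard-edge solution with $F=0$ and $n=n'=0$. The function $r=Y\,da/du$ is even, $2K$-periodic, and solves (2.12). It is regular above the three endpoints. At infinity $Y=(Q/2-2)t/a+O(|a|^{-3/2})$. So $r$ has at most a simple pole at $iK'$, and none if $(4-Q)t=0$.

If that pole is absent, $r$ is entire. Its $m$-th Fourier mode then requires $\cosh(2\pi mK'/K)=\cos\pi p$. Thus $r=0$ if $Q<4$, and $r$ is constant if $Q=4$. Since $\int_0^Kr\,du=2\pi it$, a hard-edge solution with zero data vanishes.

At a regular solution, (4.1) shows that the derivative determines the $\dot a_i$, and then the whole direction. Consequently **the six data are local analytic coordinates near a regular solution**. Also, for any endpoints, there is exactly one hard-edge solution with given data. The $e_i$ are independent linear forms in the data, and depend analytically on the endpoints.

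From now on a dot denotes $\partial_t$ with the other data fixed. With Jacobi's function $\Theta$, put

$$f(u)=\Theta(u+v)/\Theta(u),\qquad v=pK .$$

It is $2K$-periodic, positive on the real axis, and $f(u+2iK')=e^{-i\pi p}f(u)$. For $Q<4$, the function $f(u)+f(-u)$ is a nonzero even solution of (2.12), so it must have a simple pole at $iK'$. Subtracting a multiple of it from $r$ removes the pole. For $Q=4$ it is constant. In both cases

$$d\dot\mu=\frac{f(u)+f(-u)}{\int_{-K}^Kf}\,du\qquad(0\le u\le K),\tag{4.2}$$

which is a probability measure. Cauchy's formula for $(a_3-a)\tilde N$ then gives

$$d\dot\nu(s)=\frac{ds}{2\pi\sqrt{s-a_3}}\int\frac{\sqrt{a_3-a}}{s-a}\,d\dot\mu(a).\tag{4.3}$$

In the direction $\partial_t$ we therefore have $e_1<0$, $e_2>0$, $e_3<0$. Along regular solutions both cuts grow with $t$, and so does $k$.

### All the solutions count maps

We claim that **every positive or colliding solution in normal form has $t\le t_c$ and $\int a^md\mu=\langle A^m\rangle$ for all $m$.**

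Let $\mathcal S$ be the set of solutions in normal form with $\eta,c_2,c_3>0$. It is parametrized by $k$ and an open triangle, so it is connected. The parameters $(t,\eta,\gamma)$ are local coordinates on it. Let $\mathcal S'$ be the interior of the subset where $t<t_c$ and the moments agree. It is nonempty by the small $t$ analysis.

Take a point of $\mathcal S$ in the closure of $\mathcal S'$, and a coordinate box around it. Consider the $t$-segment of the box through a nearby point of $\mathcal S'$. On it, $\int a\,d\mu$ continues the series $\langle A\rangle$ analytically. By Pringsheim's theorem, $t_c$ is at least the upper end of that segment. By continuity of $t_c$, our point has $t<t_c$. The series are analytic near it, and equal the moments on an open subset. So the point is in $\mathcal S'$, and $\mathcal S'=\mathcal S$.

Any other positive or colliding solution is a limit of points of $\mathcal S$. Along such a sequence $\partial_t\langle A^m\rangle=\int a^md\dot\mu$ is bounded, by (4.2). The maps with more than $L$ faces thus contribute $O(1/L)$ to $\langle A^m\rangle$, uniformly. We may pass to the limit term by term, and the claim follows.

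As $W$ determines $G$, there is at most one such solution for given $(t,\eta,\gamma)$.

Call a solution *critical* if it is colliding, or positive but not regular. Fix $(\eta,\gamma)\in\Omega$, and let $(0,t_*)$ be the maximal interval on which a regular solution exists. Since $k$ increases, a subsequence converges as $t\uparrow t_*$. This follows from Section 3 if $k\to1$, and otherwise from compactness of the triangle of sources. The limit has parameters $(t_*,\eta,\gamma)$, so it is unique. By maximality it is critical.

We shall compute the singularities at $t_*$, and deduce afterwards that $t_*=t_c$. Two identities will be used. First,

$$\mu_{t_*}-\mu_t=\int_t^{t_*}\dot\mu_s\,ds,\qquad\nu_{t_*}-\nu_t=\int_t^{t_*}\dot\nu_s\,ds .\tag{4.4}$$

Second, (2.2) continued along $a<0$ reads

$$b=\gamma/2+\mathcal G(z),\qquad W_B(b)=\gamma b-b^2-a_3+z^2 .\tag{4.5}$$

Expanded at $z=\infty$, this is a sequence of identities between quantities which are analytic for $0<t<t_*$ and continuous at $t_*$, by (2.1). So (4.5) holds up to $t_*$.

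### Separated cuts

Suppose that $\delta>0$ at $t_*$, and put $\tau=t_*-t$. The limiting density vanishes at $a_i$ with exponent $g_i=1/2$ if $c_i>0$, and $g_i=3/2$ if $c_i=0$. The densities (4.2) and (4.3) have inverse square root edges.

Let $\epsilon=|a_i(t_*)-a_i(t)|$. The interval between these two positions is empty at time $t$, and gains mass at a rate $O(\epsilon^{1/2})$. The interval of length $2\epsilon$ at the same final edge gains mass at a rate at least ${\rm const}\,\epsilon^{1/2}$. By (4.4), $\epsilon^{1+g_i}\asymp\tau\epsilon^{1/2}$. So $\epsilon\asymp\tau$ if $c_i>0$, and $\epsilon\asymp\sqrt\tau$ if $c_i=0$.

The moments of $\dot\mu$ are analytic functions of the endpoints alone, and finitely many of them define an immersion. Indeed, a variation that leaves $\dot W$ stationary leaves $\dot G$ stationary too. It then cannot move any of the three inverse square root singularities. By (2.1), the increment of each of these moments is at most a constant times that of $\chi$. Hence

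$$\chi(t_*)-\chi(t)\asymp\max_i|a_i(t_*)-a_i(t)|\asymp\sqrt\tau .$$

By (2.5), the exponent of $W$ at $a_2$ is $1/2$ if $c_2>0$, and $3/2$ if $c_2=0$.

For $W_B$ we decrease $z$ from $+\infty$ in (4.5). On $z>-\sqrt\delta$ we have $\mathcal G''>0$ and $\mathcal G'''<0$. Also $\mathcal G'(0)=c_3$. If $c_3=0$, the first singularity is at $z=0$, with exponent $3/2$.

If $c_2=0<c_3$, we continue to negative $z$, where $\mathcal G(-|z|)=W-G$. As $2W'(a_2)=F'(a_2)+QG'(a_2)$, we have, for $x=a-a_2\downarrow0$,

$$W-G={\rm const}+\tfrac12\Delta x+(c+o(1))x^{3/2},\qquad\Delta=F'(a_2)+(Q-2)G'(a_2),\tag{4.6}$$

with $c>0$. The exponent of $W_B$ is therefore $3/2$ if $\Delta>0$, and $2/3$ if $\Delta=0$. If $\Delta<0$, then $\mathcal G'$ has a simple zero in $(-\sqrt\delta,0)$, and the exponent is $1/2$.

## 5. The $Q<4$ dilute Potts models

Suppose now that the cuts collide at $a_*$ when $t=t_*$. Put $g=1-\theta$ if $\xi<\xi_T$, and $g=1+\theta$ if $\xi=\xi_T$.

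By (3.3), the density of $\mu$ is asymptotic to a positive multiple of $|a-a_*|^g$. The density of $\nu$ is $-\frac2Q{\rm Re}\,\rho(u+i\pi/2)$. It behaves in the same way, since $\cos\pi g<0$. Moreover

$$\begin{aligned}W(a_*)-W(a_*+x)&=x\int\frac{d\mu(a)}{(a_*-a)(a_*-a+x)},\\ G(a_*-x)-G(a_*)&=x\int\frac{d\nu(s)}{(s-a_*)(s-a_*+x)} .\end{aligned}\tag{5.1}$$

For $\xi<\xi_T$, each expression is $(c+o(1))x^{1-\theta}$. For $\xi=\xi_T$, each is $c'x-(c+o(1))x^{1+\theta}$. The constants are positive. This gives the entries for $W$. Inverting $G$ in (4.5) gives those for $W_B$.

For $\chi$ we need (4.2) as $k\to1$. Jacobi's imaginary transformation gives

$$\Theta(u)=\sqrt{K/K'}\sum_{m\ \rm odd}e^{-\pi(u-mK)^2/4KK'} ,$$

and this sum is uniformly comparable to its largest term. Recall that $K'=\pi/2+O(k'^2)$ and $e^{-K}\asymp k'$. On $[0,K]$ we therefore have $f(u)/f(0)\asymp e^{-pu}$ and $f(-u)=O(f(u))$. The same estimate with $v=K$ gives ${\rm dn}\,u\asymp e^{-u}$. Since $a_3-a=(a_3-a_1)\,{\rm dn}^2u$,

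$$\frac{d\dot\mu}{da}\asymp\frac{(a_3-a)^{\theta-1/2}}{\sqrt{(a-a_1)(a_2-a)}} .\tag{5.2}$$

Let $\delta$ be the gap at time $t$, and let $t\le s<t_*$. From (5.2) and (4.3),

$$\dot\mu_s[a_*-2\delta,a_*]\asymp\delta^\theta,\qquad\dot\nu_s[a_*,a_*+\delta]\le\frac1\pi\int\arctan\sqrt{\frac\delta{a_3(s)-a}}\,d\dot\mu_s(a)=O(\delta^\theta).$$

The last bound uses $\theta<1/2$.

The first estimate and (4.4) give $\tau\delta^\theta=O(\delta^{1+g})$. Conversely, one of the intervals $[a_2(t),a_*]$ and $[a_*,a_3(t)]$ has length at least $\delta/2$. It acquires a mass $\asymp\delta^{1+g}$ after time $t$, at a rate $O(\delta^\theta)$. Hence

$$\tau\asymp\delta^{1+g-\theta}.\tag{5.3}$$

The argument for separated cuts still gives $a_1(t)-a_1(t_*)=O(\tau)$.

Next, $\chi=a_1+(a_3-a_1)\mathfrak m$, where $\mathfrak m$ is the mean of $k^2{\rm sn}^2u$ under (4.2). Hermite's solution of the Lamé equation [13, §23.71] states that

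$$(\partial_u-\zeta)^2f=\big(2k^2{\rm sn}^2u-1-k^2+{\rm sn}^{-2}v\big)f,\qquad\zeta=Z(v)+\frac{{\rm cn}\,v\ {\rm dn}\,v}{{\rm sn}\,v}.$$

Here $Z(v)=E(v)-pE$ is Jacobi's zeta function, and $E(v)$, $E$ are the incomplete and complete integrals of the second kind. Integrating over a period,

$$2\mathfrak m=k^2{\rm sn}^2v+Z(v)^2+2Z(v)\,\frac{{\rm cn}\,v\ {\rm dn}\,v}{{\rm sn}\,v}.$$

We have $0\le E(v)-{\rm sn}\,v\le E-1=O(\delta|\log\delta|)$ and ${\rm cn}\,v\,{\rm dn}\,v=1-{\rm sn}^2v+O(\delta)$. Therefore

$$\mathfrak m=1+\frac{p^2}2-\frac p{{\rm sn}\,v}+O(\delta|\log\delta|).$$

Finally ${\rm dn}^2v\asymp e^{-2pK}\asymp\delta^p$, and $p<1$, so $1-{\rm sn}\,v\asymp\delta^p$. Together with (5.3) this yields

$$\chi(t_*)-\chi(t)\asymp\delta^{2\theta}\asymp\tau^{2\theta/(1+g-\theta)} .$$

The exponent is $\theta/(1-\theta)$ for $\xi<\xi_T$, and $\theta$ for $\xi=\xi_T$.

## 6. The $Q=4$ dilute Potts model

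Here $\xi_T=1$, and

$$\rho_C=\frac u{\cosh^2u},\qquad\rho_T=\frac{\sinh u}{\cosh^3u}+\frac u{\cosh^4u}.$$

At distance $x$ from $a_*$, both densities are asymptotic to positive multiples of $x|\log x|$ if $\xi<1$, and of $x$ if $\xi=1$. The expressions (5.1) are then asymptotic to multiples of $x\log^2x$ and $x|\log x|$ respectively. Inversion gives $x/\log^2x$ and $x/|\log x|$ for $W_B$.

Formula (4.2) reduces to $d\dot\mu=du/K$. Hence $1-\mathfrak m=E/K\asymp1/|\log\delta|$.

It remains to compare $\delta$ with $\tau$. The measures $\dot\mu$ and $\dot\nu$ have masses $1$ and $1/2$, so the argument leading to (5.3) gives $\delta^2=O(\tau)$. If $\delta_s\le\delta$ is the gap at time $s\geq t$, then

$$\dot\mu_s[a_*-2\delta,a_*]\asymp\frac{\log(2\delta/\delta_s)}{|\log\delta_s|}\ge\frac{\rm const}{|\log\delta|}.$$

So $\tau=O(\delta^2\log^2\delta)$. The endpoints $a_1,a_3$ move by $O(\tau)$ and $O(\delta)$. We conclude that

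$$\chi(t_*)-\chi(t)\asymp1/|\log\delta|\asymp1/|\log\tau| .$$

## 7. Bulk and boundary phase transitions

### The phase diagram

In every case $(\chi(t_*)-\chi(t))/\tau\to\infty$. Thus $t_*$ is a singular point of $\langle A\rangle$, and $t_*=t_c$.

Conversely, any critical solution in normal form has $t\le t_c$. It cannot have $t<t_c$, where the unique solution is regular. So **the critical solutions, up to equivalence, are in bijection with $\Omega$.** We name the four parts as follows:

$$\text{Dis}:\ c_2=0<c_3,\qquad\text{Ord}:\ c_3=0<c_2,\qquad\text{TP}:\ c_2=c_3=0,\qquad\text{CT}:\ \text{colliding}.$$

The first three have $k<1$. Part (iii) of the theorem, and formulas (1.1) and (1.2), are now proved.

The critical solution depends continuously on $(\eta,\gamma)$. Indeed, its modulus exceeds the modulus at a fixed small $t$, so it is locally bounded away from $0$. Along a convergent sequence in $\Omega$, every subsequence of solutions thus has a critical limit point. The bijection identifies that point.

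It follows that Dis and Ord are open. Each is parametrized by $k$ and a half-open segment of sources, so each is connected. The set TP is a simple arc parametrized by $k$. It tends to T as $k\to1$, by Section 3. It leaves every compact set as $k\to0$, by continuity. Both TP and CT lie in the closures of Dis and of Ord.

Consider the part of Dis with $\eta=0$, in normal form. There $\gamma+QG'(a_2)=2W'(a_2)<0$. By (2.8), $|G'(a_2)|\le1/(2\sqrt\delta)$. Also by (2.8), and since $a_1<0$, we have $\gamma^2/4\le3(a_3-a_1)$. Multiplying the two resulting bounds on $\gamma$ gives $\gamma^2<\sqrt3\,Q/k'$.

As $k\to0$, the point leaves every compact set while $\gamma$ stays bounded, so $\gamma\to\sqrt Q$. As $k\to1$ it tends to C. This part of Dis is therefore the interval $(\sqrt Q,\gamma_C)$. The points $\gamma>\gamma_C$ must lie in Ord, which completes (i).

### The first order line

Near a solution in Dis, restrict the data map to the hypersurface $c_2=0$. This restriction is an immersion. A vector in its kernel leaves $W,G$ stationary, so it fixes $a_1,a_3$ by (4.1). It fixes $a_2$ as well, because the coefficient of $(a_2-a)^{3/2}$ in the density is nonzero. It then fixes $M$ and $N$, so it is zero.

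By (4.1), the image is an analytic hypersurface with conormal $e_2$. As $e_2(\partial_t)\ne0$, it meets the data (2.6) along the graph of an analytic function of $(\eta,\gamma)$. The points of this graph with $\eta\ge0$ are critical solutions, so the function is $t_c$. Thus, on the data (2.6), $dt-dt_c$ is proportional to $e_2$ in Dis. In the same way $t_c$ is analytic in Ord, and there $dt-dt_c$ is proportional to $e_3$.

At a point of TP, (4.1) shows that $e_2$ and $e_3$ both vanish on the directions of equivalence. These directions, together with those tangent to (2.6), span all six data. The restrictions of the independent forms $e_2,e_3$ to (2.6) are therefore still independent. So the two limits of $dt_c$ differ, which proves (ii).

### The boundary transition

We must find the sign of $\Delta$ in (4.6). This sign is invariant under equivalence. Recall that

$$G'(a)=-\int\frac{d\nu(s)}{(s-a)^2}.$$

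Let a point of Dis tend to the point $\xi$ of CT, and use the scale of Section 3. By (3.4), $F'(a_2)\to\kappa(1-\xi)$. If $\xi<\xi_T$ or $Q=4$, the limiting $G$ has infinite slope at $a_*$. Concavity of $G$ then gives $G'(a_2)\to-\infty$. Therefore:

- For $Q<2$, we have $\Delta>0$ near CT∖T.
- For $Q=2$, we have $\Delta\to\kappa(1-\xi)$.
- For $Q>2$, we have $\Delta<0$ near all of CT. At T with $Q<4$ this follows from $\xi_T>1$ and $G'<0$.

Let $Q\le2$ and fix the endpoints. On $c_2=0$, the quantity $\Delta$ is linear in $(\eta,c_3)$. It is positive at $\eta=0$, where $F'>0$. It is negative at $c_3=0$, since then $\mathcal G'<0$ for $z<0$. So it vanishes on exactly one ray for each $k$, and its zero set is a simple arc. By the list above, as $k\to1$ this arc tends to T if $Q<2$, and to $\xi=1$ if $Q=2$.

Finally let $Q>2$ and $\eta=0$, in normal form. The concave function $F+QG$ equals $2W$ at $a_1$ and $a_2$. So it is negative at $a_1$ and positive at $a_2$, and its slope at $a_1$ is positive. This gives

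$$|G'(a_2)|\le k'^{-4}|G'(a_1)|<k'^{-4}\gamma/Q .$$

Hence $\Delta=\gamma-(Q-2)|G'(a_2)|>0$ for small $k$, that is, for $\gamma$ near $\sqrt Q$. This proves (iv) and completes the proof of the theorem. ∎

## 8. Conclusion

Once the cuts are fixed, the model is a linear problem with positive kernels. Its positive solutions form a connected family, so they can be identified with sums over maps without any assumption on the analytic structure. The two phases and the transition lines then appear as parts of the boundary of that family.

The two disk exponents are exchanged by $g\to1/g$ on the critical line and coincide at the tricritical point. This was predicted in [1,3], and now holds for all real $0<Q<4$. Part (iv) has a further consequence: for $2<Q\le4$, even the undiluted model has a boundary transition strictly inside its high temperature phase.

We have not treated $Q>4$, nor the regularity of $t_c$ across the critical line. Our estimates of $\chi$ are two-sided bounds on the real axis, and do not give sharp asymptotics for individual coefficients.
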